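# A convergence barrier for one-vector alternate direction iterations with three or more directions

Claude

*Autonomous unpublished manuscript*

## Abstract

For a saddle point system with two symmetric positive definite velocity blocks, the dimensional alternate direction scheme of Luo, Cui and Zhang reduces to a stationary iteration on one pressure vector. With a suitable shift it needs $O(\sqrt\kappa)$ steps per digit, where $\kappa$ is the condition number of the Schur complement. We prove that with three or more blocks no iteration of this kind retains the acceleration for all systems.

We consider all stationary linear iterations that carry one pressure-sized vector between steps and are built from products of at most $\ell$ functions of the individual directional Schur complements. For every $\ell$ and $\kappa>3$ there is a system with condition number at most $\kappa$ on which every such iteration, even one tuned to that system, has convergence factor at least $1-300\ell^2/\kappa$. Restarted Chebyshev iteration, which uses no shifted solves, has the optimal worst-case rate in this class up to an absolute constant. The barrier also occurs for no-slip Stokes flow, for iterations that converge throughout a family of tilted spheroids.

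**MSC:** 65F10; 65N22; 41A17

**Keywords:** Alternate direction iterative method; Saddle point system; Noncommuting matrices; Convergence rate; Stokes equations

## 1 Introduction

We study saddle point systems with $d\ge2$ velocity components,

$$
\begin{bmatrix}A_1&&&B_1^T\\&\ddots&&\vdots\\&&A_d&B_d^T\\-B_1&\cdots&-B_d&0\end{bmatrix}
\begin{bmatrix}u_1\\\vdots\\u_d\\p\end{bmatrix}
=\begin{bmatrix}f_1\\\vdots\\f_d\\g\end{bmatrix}.\tag{1}
$$

Such systems come from incompressible flow, mixed methods for elliptic equations and constrained optimization [1]. We assume throughout that

- each $A_i\in\mathbb R^{n_i\times n_i}$ is symmetric positive definite;
- $B_i\in\mathbb R^{m\times n_i}$, and $[B_1,\dots,B_d]$ has rank $m$.

Eliminating the velocities gives

$$
Sp=b,\qquad S=S_1+\dots+S_d,\qquad S_i=B_iA_i^{-1}B_i^T,\tag{2}
$$

with $b=g+\sum_iB_iA_i^{-1}f_i$. Every tuple of symmetric positive semidefinite matrices with a definite sum arises in this way, by taking $A_i=I$ and $B_i=S_i^{1/2}$. Thus (2) also contains the classical setting of alternate direction (ADI) methods [2, 3].

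For $d=2$, Benzi and Guo [4] wrote the matrix in (1) as $\mathscr A_1+\mathscr A_2$, where $\mathscr A_i$ keeps the blocks with index $i$. Relaxed variants followed in [5, 6]. Luo, Cui and Zhang [7] replaced the scalar shift by $\mathscr D_1=\operatorname{diag}(0,\alpha I,\frac\alpha2I)$ and $\mathscr D_2=\operatorname{diag}(\alpha I,0,\frac\alpha2I)$. With $x$ and $c$ denoting the unknown and the right-hand side of (1), their scheme is

$$
\begin{cases}(\mathscr D_1+\mathscr A_1)x^{(k+\frac12)}=(\mathscr D_1-\mathscr A_2)x^{(k)}+c,\\
(\mathscr D_2+\mathscr A_2)x^{(k+1)}=(\mathscr D_2-\mathscr A_1)x^{(k+\frac12)}+c.\end{cases}\tag{3}
$$

They proved convergence for small $\alpha$, also for nonsymmetric positive definite blocks, and observed a large reduction in the iteration count. As we show in Sect. 2, scheme (3) is the Peaceman–Rachford method for (2). It keeps no history and needs no commutativity, yet a suitable $\alpha$ gives $O(\sqrt\kappa)$ steps per digit, where $\kappa=\operatorname{cond}(S)$. Uzawa's method needs order $\kappa$ steps.

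Can some choice of shifts and sweeps do the same for three directions? Douglas's scheme [8] is very fast for commuting matrices, and without commutativity it converges for suitably restricted parameters [9]. The direct three-block extension of ADMM can diverge [10]. Ryu [11] proved that three general monotone operators admit no resolvent splitting on one vector, and storage bounds for methods that evaluate each operator once appear in [12, 13].

These results leave the question open. For matrices, residual corrections such as Douglas's always have the right fixed point, and their parameters can be tuned to the problem. Lower bounds for methods with unrestricted storage, such as [14, 15], give only order $\sqrt\kappa$.

In this paper we answer the question negatively for all stationary linear iterations that carry one vector of length $m$ and use products of at most $\ell$ functions of the individual $S_i$.

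- For $d\ge3$ there are systems on which no such iteration has convergence factor below $1-300\ell^2/\kappa$ (Theorem 1).
- The optimal worst-case rate $-\log\rho$ has order $\ell/\sqrt\kappa$ for $d=2$, and order $\min\{\ell^2/\kappa,\ell/\sqrt\kappa\}$ for $d\ge3$ (Theorem 2, for $\ell\ge2$ and $\kappa\ge4$).
- Suppose $I\preceq S_i\preceq\kappa_iI$ with $\kappa_1\ge\dots\ge\kappa_d$. For fixed $d,\ell\ge3$, the optimal worst-case value of $1/(1-\rho)$ has order $\sqrt{\kappa_2}+\kappa_3$. This order is attained with shifted solves in only two directions (Theorem 3).

We also derive a step size restriction for one-step ADI time integrators (Theorem 4) and realize the barrier for the Stokes equations (Theorem 5).

The restriction to one carried vector is essential. Two-step iterations [16], and iterations that use the velocity as additional memory [17], attain order $\sqrt\kappa$ for every $d$. Krylov acceleration and general three-factor iterations on the full vector $(u_1,u_2,u_3,p)$ are outside our class.

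Characteristic polynomials were used to bound the speed of stationary first-order methods in [18], and nearly parallel rank-one blocks occur in the counterexample of [10]. The main new ingredient here is Lemma 2.

Section 2 defines the methods and the test systems. Section 3 contains the main results, Sect. 4 treats Stokes flow, and Sect. 5 concludes.

## 2 The ADI methods

Put $\omega=\alpha/2$ in (3). The first half-step enforces $A_1u_1+B_1^Tp=f_1$, and the second enforces $A_2u_2+B_2^Tp=f_2$. Substituting these relations into the pressure rows gives, for $k\ge1$,

$$
\begin{cases}(\omega I+S_1)p^{(k+\frac12)}=(\omega I-S_2)p^{(k)}+b,\\
(\omega I+S_2)p^{(k+1)}=(\omega I-S_1)p^{(k+\frac12)}+b.\end{cases}
$$

With $K_i=(\omega I-S_i)(\omega I+S_i)^{-1}$, this reads

$$
z^{(k+1)}=K_1K_2z^{(k)}+(I+K_1)b,\qquad p^{(k)}=(\omega I+S_2)^{-1}z^{(k)}.\tag{4}
$$

We now allow every iteration of this type. A *directional expression of length $\ell$* is a finite linear combination of products

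$$
\varphi_1(S_{i_1})\varphi_2(S_{i_2})\cdots\varphi_j(S_{i_j}),\qquad 0\le j\le\ell,
$$

where the indices and the complex-valued functions $\varphi_1,\dots,\varphi_j$ are arbitrary. A *one-vector iteration of length $\ell\ge1$* has the form

$$
z^{(k+1)}=Tz^{(k)}+Fb,\qquad p^{(k)}=Cz^{(k)}+Eb,\qquad z^{(k)}\in\mathbb C^m,\tag{5}
$$

where $T,F,C,E$ are directional expressions of length $\ell$. It is *convergent* for (2) if

$$
\rho(T)<1\quad\text{and}\quad C(I-T)^{-1}F+E=S^{-1}.\tag{6}
$$

Scheme (4) has length 2. Douglas's scheme

$$
p^{(k+1)}=p^{(k)}+2\omega^2(\omega I+S_3)^{-1}(\omega I+S_2)^{-1}(\omega I+S_1)^{-1}(b-Sp^{(k)})
$$

has length 4, and a cycle of $J$ such steps with different shifts is one step of length $4J$. Relaxation, complex shifts, symmetric sweeps, additive combinations and matrix exponentials are all allowed. There is no limit on the storage used within a step.

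Let $\rho_\ell(S_1,\dots,S_d)$ be the infimum of $\rho(T)$ over all convergent one-vector iterations of length $\ell$. The system is fixed first, so the iteration may be chosen with full knowledge of it. Richardson's method shows that $\rho_\ell<1$.

Our lower bounds use one family of small matrices. Fix $r\in\{2,3\}$ with $r\le d$, and numbers $\eta\ge0$ and $\theta>0$. Let $e_i$ be the unit vectors of $\mathbb R^r$ and $\mathbf 1=\sum_ie_i$. For $0<y\le1$ put

$$
G(y)=yI+(1-y)\mathbf 1\mathbf 1^T,\qquad P_i=e_ie_i^TG(y),\qquad
S_i=\begin{cases}\eta I+\theta P_i,&i\le r,\\ \eta I,&i>r.\end{cases}\tag{7}
$$

The matrix $G=G(y)$ is positive definite with unit diagonal. Hence $G^{1/2}P_iG^{-1/2}$ is the orthogonal projector onto the unit vector $G^{1/2}e_i$. The $S_i$ are therefore simultaneously similar to symmetric matrices with eigenvalues in $\{\eta,\eta+\theta\}$. This similarity affects neither (6) nor the eigenvalues of $T$.

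We parametrize the family by

$$
s=\frac{d\eta+\theta y}{d\eta+\theta}\in(s_0,1],\qquad s_0=\frac{d\eta}{d\eta+\theta}.
$$

With $\Pi=I-\mathbf 1\mathbf 1^T/r$, we have

$$
S=(d\eta+\theta)G(s),\qquad G(s)=s\Pi+\bigl(r-(r-1)s\bigr)(I-\Pi).\tag{8}
$$

For $i\le r$, the matrix $\varphi(S_i)=\varphi(\eta)I+(\varphi(\eta+\theta)-\varphi(\eta))P_i$ is affine in $s$. Consequently *every directional expression of length $\ell$ is a matrix polynomial in $s$ of degree at most $\ell$*. In particular it can be evaluated at $s=0$.

For $s_0<\varepsilon<1$, a *test system on $[\varepsilon,1]$* is a direct sum of finitely many members of (7), in symmetric form, with $s\in[\varepsilon,1]$. By (8), it satisfies $\operatorname{cond}(S)\le r/\varepsilon$.

## 3 The convergence rates of the ADI methods

We begin with five lemmas. Call

$$
\chi(\mu,s)=\mu^r-\sigma_1(s)\mu^{r-1}+\dots+(-1)^r\sigma_r(s)
$$

*admissible* if each $\sigma_j$ is a complex polynomial of degree at most $j\ell$ that is divisible by $s^{j-1}$. Roots of $\chi$ always mean roots in $\mu$.

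**Lemma 1** *Suppose that the same one-vector iteration of length $\ell$ converges for at least $4\ell+2$ members of (7). Then $I-T(0)$ has rank at most one, and $\det(\mu I-I+T(s))$ is admissible.*

*Proof* By (6), the identity

$$
C\operatorname{adj}(I-T)FS=\det(I-T)(I-ES)
$$

holds at $4\ell+2$ values of $s$. Both sides have degree at most $4\ell+1$, so it holds for all $s$. Since $\det(I-T)\not\equiv0$, the equality in (6) is an identity of rational functions.

Let $\nu$ be the rank of $I-T(0)$. Apply block inversion, using as pivot a $\nu\times\nu$ submatrix that is nonsingular at $s=0$. For small $s\ne0$ this gives

$$
(I-T(s))^{-1}=X(s)+Y(s),
$$

where $X$ is bounded and $\operatorname{rank}Y\le r-\nu$. By (6) and (8),

$$
\lim_{s\to0}sCYF=\lim_{s\to0}sS^{-1}=\frac{\Pi}{d\eta+\theta}.
$$

The limit has rank $r-1$, and rank cannot increase in a limit. Hence $\nu\le1$.

Thus $I-T(s)$ is a matrix of rank at most one plus $s$ times a matrix polynomial. By multilinearity, its $j\times j$ minors are divisible by $s^{j-1}$. They have degree at most $j\ell$, and $\sigma_j$ is the sum of the principal ones. ∎

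We use two classical inequalities [19]. Let $q$ be a polynomial of degree at most $n$, and let $\|q\|$ be its maximum modulus on $[0,1]$. The Markov inequalities give

$$
\|q'\|\le2n^2\|q\|,\qquad\|q''\|\le\tfrac43n^4\|q\|,\qquad\|q'''\|\le\tfrac8{15}n^6\|q\|.\tag{9}
$$

The Chebyshev growth bound gives, for $0<\varepsilon<1$,

$$
|q(0)|\le\Bigl(\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}\Bigr)^n\max_{[\varepsilon,1]}|q|.\tag{10}
$$

Both extend to complex coefficients by applying them to $\operatorname{Re}(e^{i\phi}q)$.

**Lemma 2** *Let $r=3$ and $0<\ell^2\varepsilon\le1/100$. Let $\chi$ be admissible, and suppose that its roots satisfy $|1-\mu|\le1$ for every $s\in[\varepsilon,1]$. Then $\chi(\cdot,\varepsilon)$ has a root with*

$$
|\mu|\le75\ell^2\varepsilon.
$$

*Proof* The $\sigma_j$ are the elementary symmetric functions of the roots $\mu_1,\mu_2,\mu_3$. Expanding them in the numbers $1-\mu_j$ gives, on $[\varepsilon,1]$,

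$$
|\sigma_1-3|\le3,\qquad|\sigma_2-3|\le9,\qquad|\sigma_3-1|\le7.
$$

If $\deg q\le3\ell$, then (9) yields $\|q\|\le\max_{[\varepsilon,1]}|q|+18\ell^2\varepsilon\|q\|$. So the same bounds hold on $[0,1]$ after multiplication by $5/4$.

From now on use the variable $\xi=\ell^2s\in[0,\ell^2]$, and put $h=\ell^2\varepsilon$. Since $\deg\sigma_j\le j\ell$, (9) bounds the derivatives with respect to $\xi$:

$$
|\sigma_1'|\le7.5,\qquad|\sigma_2'|\le90,\qquad|\sigma_2''|\le240,\qquad|\sigma_3'''|\le3402.
$$

Set $q_j=\sigma_j/\xi^{j-1}$. By admissibility,

$$
q_2(\xi)=\int_0^1\sigma_2'(t\xi)\,dt,\qquad q_3(\xi)=\int_0^1(1-t)\sigma_3''(t\xi)\,dt.
$$

Therefore

$$
|q_2|\le90,\qquad|q_1'|\le7.5,\qquad|q_2'|\le120,\qquad|q_3'|\le567.\tag{11}
$$

For $h\le\xi\le\ell^2$ the roots have nonnegative real parts. Hence

$$
\sum_j|\mu_j|^2=2\sum_j(\operatorname{Re}\mu_j)^2-\operatorname{Re}(\sigma_1^2-2\sigma_2)
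\le|\sigma_1|^2+2|\sigma_2|,\tag{12}
$$

where we used $\sum_j(\operatorname{Re}\mu_j)^2\le(\operatorname{Re}\sigma_1)^2$. Estimates of this type go back to Szász [20]. We apply (12) at the point

$$
\xi_*=\max\Bigl\{h,\ \frac{|q_1(h)|}6,\ \frac{|q_2(h)|}{360}\Bigr\}.
$$

It lies in $[h,1]$, because $|q_1(h)|\le6$ and $|q_2(h)|\le90$. By (11),

$$
|\sigma_1(\xi_*)|\le13.5\,\xi_*,\qquad|\sigma_2(\xi_*)|\le480\,\xi_*^2.
$$

So (12) gives $\sum_j|\mu_j|^2\le1200\,\xi_*^2$ at this point. The arithmetic–geometric mean inequality yields $|\sigma_3(\xi_*)|\le8000\,\xi_*^3$. Using (11) again,

$$
|q_3(h)|\le|q_3(\xi_*)|+567\,\xi_*\le9000\,\xi_*.
$$

Multiplying by $h^2$, we obtain at $\xi=h$

$$
|\sigma_3|\le\max\bigl\{9000h^3,\ 1500h^2|\sigma_1|,\ 25h|\sigma_2|\bigr\}.\tag{13}
$$

Let $\delta$ be the smallest modulus of a root at $\xi=h$. We may assume $\delta>0$. Then

$$
|\sigma_3|\ge\delta^3,\qquad|\sigma_1|\le3|\sigma_3|/\delta^2,\qquad|\sigma_2|\le3|\sigma_3|/\delta.
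$$

By (13), either $\delta^3\le9000h^3$, or $\delta^2\le4500h^2$, or $\delta\le75h$. In each case $\delta\le75h$. ∎

**Lemma 3** *Let $r\in\{2,3\}$ and $0<\varepsilon<1$. If the roots of an admissible polynomial satisfy $|1-\mu|\le\rho_0$ for every $s\in[\varepsilon,1]$, then*

$$
\rho_0\ge\Bigl(\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}\Bigr)^\ell.
$$

*Proof* By Newton's identities, $\pi_k(s)=\sum_j(1-\mu_j)^k$ is a polynomial of degree at most $k\ell$. It is bounded by $r\rho_0^k$ on $[\varepsilon,1]$. At $s=0$ one root is zero, so

$$
\limsup_{k\to\infty}|\pi_k(0)|^{1/k}=\max_j|1-\mu_j(0)|\ge1.
$$

Apply (10) to $\pi_k$, take $k$th roots and let $k\to\infty$. ∎

**Lemma 4** *Fix $r,\eta,\theta$ and $s_0<\varepsilon<1$. Suppose that every test system on $[\varepsilon,1]$ has $\rho_\ell<\rho_0$. Then there is an admissible polynomial whose roots satisfy $|1-\mu|\le\rho_0$ for every $s\in[\varepsilon,1]$.*

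*Proof* Choose finite sets $\Sigma_1\subset\Sigma_2\subset\cdots$ whose union is dense in $[\varepsilon,1]$, with $|\Sigma_1|\ge4\ell+2$. For the test system defined by $\Sigma_k$, choose a convergent iteration with $\rho(T)<\rho_0$. It converges on each summand. Lemma 1 therefore gives an admissible $\chi_k$ whose roots satisfy $|1-\mu|<\rho_0$ on $\Sigma_k$.

The coefficients $\sigma_j$ of $\chi_k$ have degree at most $3\ell$ and are bounded on $\Sigma_1$ uniformly in $k$. Hence a subsequence of $(\chi_k)$ converges coefficientwise, and its limit is admissible. By continuity of the roots, the limit satisfies the required bound on each $\Sigma_k$, and thus on $[\varepsilon,1]$. ∎

The last lemma is the square-root estimate for (3). It is classical when both $S_i$ are definite [3]. We give a proof because here only their sum need be definite.

**Lemma 5** *Let $d=2$ and $\beta^2LI\preceq S\preceq LI$ with $0<\beta\le1$. If $\omega=\beta L$, then $\rho(K_1K_2)\le1/(1+2\beta)$.*

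*Proof* Scale so that $L=1$, and put $\gamma=(1-\beta)/(1+\beta)\le1/(1+2\beta)$. Since $-\gamma I\preceq K_i\preceq I$, we have $K_i^2\preceq\gamma I+(1-\gamma)K_i$.

Let $K_1K_2z=\lambda z$ with $\|z\|_2=1$, and put $w=K_2z$ and $q=z^*K_2z$. Both $q$ and $w^*K_1w=\lambda q$ are real, and

$$
|\lambda|^2=\|K_1w\|_2^2\le\gamma\|w\|_2^2+(1-\gamma)\lambda q\le\gamma^2+(1-\gamma)(\gamma+\lambda)q.
$$

If $\lambda$ is not real, then $q=0$ and $|\lambda|\le\gamma$. If it is real, then $(\lambda+\gamma)(\lambda-\gamma-(1-\gamma)q)\le0$. Since $q\ge-\gamma$, this implies $\lambda\ge-\gamma$.

It remains to treat $\gamma<\lambda\le1$. Put $t=\sqrt\lambda>\gamma$, $\Phi_i=(tI-K_i)(tI+K_i)^{-1}$ and $v=(tI+K_2)z\ne0$. Then $(tI+K_1)w=tv$, and so

$$
\Phi_2v=tz-w=-\Phi_1v.
$$

With $c=(1-t)/(1+t)$, the condition $t>\gamma$ gives $\beta I-cS_i\succ0$, and

$$
\Phi_i+cI=(1-c^2)S_i(\beta I-cS_i)^{-1}\succeq(1-c^2)S_i/\beta.
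$$

Add these inequalities for $i=1,2$ and evaluate at $v$. The result is $2c\ge(1-c^2)\beta$, which is equivalent to $1-\lambda\ge2\beta t$. Since $t\ge\lambda$, we obtain $\lambda\le1/(1+2\beta)$. ∎

**Theorem 1** *Let $d\ge3$, $\ell\ge1$ and $\kappa>3$. There is a system (1) with $\operatorname{cond}(S)\le\kappa$ for which every convergent one-vector iteration of length $\ell$ satisfies*

$$
\rho(T)\ge1-\frac{300\,\ell^2}{\kappa}.\tag{14}
$$

*Proof* Take $r=3$, $\eta=0$, $\theta=1$ and $\varepsilon=3/\kappa$. All test systems on $[\varepsilon,1]$ have $\operatorname{cond}(S)\le\kappa$. If $\ell^2\varepsilon\ge1/100$, then (14) is trivial.

Otherwise, suppose that every test system has $\rho_\ell<1-100\ell^2\varepsilon$. Lemma 4 gives an admissible cubic whose roots satisfy $|1-\mu|\le1-100\ell^2\varepsilon$ on $[\varepsilon,1]$. All these roots have $|\mu|\ge100\ell^2\varepsilon$, contrary to Lemma 2. ∎

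The reason for the difference between two and three directions can be seen in (8). For $r=2$ and small $s$ there is one slow mode and one stiff mode, and the stiff mode can serve as memory for the slow one. For $r=3$, two slow modes have to share one stiff mode.

In view of [7], one might try nonconstant diagonal shifts. Call a rule that assigns a diagonal matrix $D$ to $(S_1,\dots,S_d)$ *equivariant* if replacing every $S_i$ by $QS_iQ^T$ replaces $D$ by $QDQ^T$, for each signed permutation matrix $Q$. Taking the diagonal or the row norms of a directional expression is such a rule.

**Corollary 1** *Theorem 1 remains true if the iteration may also use diagonal matrices given by equivariant rules, as factors or as shifts of the $S_i$.*

*Proof* Enlarge the test system from Theorem 1 to order $n=2^j$ by adding scalar blocks with $S_i=1/d$. This keeps $\operatorname{cond}(S)\le\kappa$ and does not decrease $\rho_\ell$.

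Let $X=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $Z=\operatorname{diag}(1,-1)$. The $j$-fold Kronecker products of $I,X,Z,XZ$ form an orthonormal basis of $\mathbb R^{n\times n}$ for the normalized Frobenius inner product. Together with their negatives they form a group. Let $\tilde S_i$ be the matrix of $Y\mapsto S_iY$ in this basis. The new tuple is orthogonally similar to a direct sum of copies of the old one, so it has the same $\rho_\ell$ and the same condition number.

Right multiplications by basis elements commute with every $\tilde S_i$. They are signed permutations that act transitively on the coordinates. Hence every equivariant rule returns a multiple of $I$ for the new tuple, and the iteration is again of the form (5). ∎

Next let $\rho_{d,\ell}(\kappa)$ be the supremum of $\rho_\ell$ over all systems (1) with $d$ directions and $\operatorname{cond}(S)\le\kappa$.

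**Theorem 2** *Let $\ell\ge2$ and $\kappa\ge4$. Then, with absolute implied constants,*

$$
-\log\rho_{d,\ell}(\kappa)\asymp
\begin{cases}\ell/\sqrt\kappa,&d=2,\\ \min\{\ell^2/\kappa,\ \ell/\sqrt\kappa\},&d\ge3.\end{cases}\tag{15}
$$

*These orders are attained by scheme (3) and by restarted Chebyshev iteration, respectively.*

*Proof* Lemmas 3 and 4, with $r=2$, $\eta=0$, $\theta=1$ and $\varepsilon=2/\kappa$, give

$$
\rho_{d,\ell}(\kappa)\ge\Bigl(\frac{\sqrt\kappa-\sqrt2}{\sqrt\kappa+\sqrt2}\Bigr)^\ell\qquad(d\ge2).
$$

Hence $-\log\rho_{d,\ell}(\kappa)=O(\ell/\sqrt\kappa)$. If $\ell^2/\kappa>1/600$, this is also $O(\ell^2/\kappa)$. If $\ell^2/\kappa\le1/600$ and $d\ge3$, Theorem 1 gives $-\log\rho_{d,\ell}(\kappa)\le600\ell^2/\kappa$.

Conversely, $\lfloor\ell/2\rfloor$ steps of (4) form a one-vector iteration of length $\ell$. By Lemma 5,

$$
\rho_{2,\ell}(\kappa)\le(1+2/\sqrt\kappa)^{-\lfloor\ell/2\rfloor}.
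$$

For any $d$, let $q$ be the Chebyshev polynomial of degree $\ell$ for $[\lambda_{\min}(S),\kappa\lambda_{\min}(S)]$, normalized by $q(0)=1$. Take $T=q(S)$, $F=(I-T)S^{-1}$, $C=I$ and $E=0$. These are polynomials in $S$ of degree at most $\ell$, and

$$
\rho(T)\le1\Big/\cosh\Bigl(\ell\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Bigr)\le\frac1{\cosh(2\ell/\sqrt\kappa)}.\tag{16}
$$

Since $\log\cosh t\asymp\min\{t^2,t\}$, (15) follows. ∎

In particular, cycles of $O(\log\kappa)$ shifts, which are so effective for commuting matrices, need $\Omega(\kappa/\log^2\kappa)$ cycles per digit in the worst case when $d\ge3$. The next theorem separates the contributions of the directions.

**Theorem 3** *Let $d,\ell\ge3$ and $\kappa_1\ge\dots\ge\kappa_d\ge1$. Let $N$ be the supremum of $1/(1-\rho_\ell)$ over all systems with $I\preceq S_i\preceq\kappa_iI$. Then*

$$
\max\Bigl\{\frac{\sqrt{\kappa_2}}{2\ell\sqrt d},\ \frac{\kappa_3}{100\,d\,\ell^2}\Bigr\}\le N\le4\bigl(\sqrt{\kappa_2}+\kappa_3+\dots+\kappa_d\bigr).
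$$

*With $\tau=(\sqrt{\kappa_2}+\kappa_3+\dots+\kappa_d)^{-1}$, the upper bound is achieved by*

$$
p^{(k+1)}=p^{(k)}+\tau(I+\tau S_2)^{-1}(I+\tau S_1)^{-1}(b-Sp^{(k)}).\tag{17}
$$

*Proof* Let $r\in\{2,3\}$. The lower bound involving $\kappa_r$ is trivial if $\kappa_r\le d$, since $N\ge1$. Otherwise take $\eta=1$, $\theta=\kappa_r-1$ and $\varepsilon=d/\kappa_r\in(s_0,1)$. The test systems satisfy the required spectral bounds. For $r=3$, the proof of Theorem 1 gives $1/N\le100\ell^2\varepsilon$. For $r=2$, Lemmas 3 and 4 give

$$
\frac1N\le1-\Bigl(\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}\Bigr)^\ell\le2\ell\sqrt\varepsilon.
$$

Scheme (17) has length 3 and is the linear case of the Davis–Yin method [21]. To estimate its rate, let $x$ be the error and put

$$
R=S_3+\dots+S_d,\qquad z=(I+\tau S_2)x,\qquad w=\tau(I+\tau S_1)^{-1}Sx.
$$

One step replaces $z$ by $z-w$. From $w=\tau\bigl(S_1(x-w)+S_2x+Rx\bigr)$ we get

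$$
w^Tz=\|w\|_2^2+\tau\bigl[(x-w)^TS_1(x-w)+x^TS_2x+(x-w)^TRx\bigr].
$$

Now $(x-w)^TRx\ge-\frac14w^TRw$ and $\tau\|R\|_2\le1$. Therefore

$$
\|z-w\|_2^2\le\|z\|_2^2-2\tau x^TS_2x.
$$

The eigenvalues $t$ of $\tau S_2$ lie in $[\tau,1/\tau]$, where $t/(1+t)^2\ge\tau/4$. Thus $\|z-w\|_2^2\le(1-\tau/2)\|z\|_2^2$, and the convergence factor is at most $1-\tau/4$. ∎

Lemma 2 also applies to time stepping for $p'+Sp=b$. The one-step ADI schemes of Douglas type [8, 22] preserve steady states and have the form

$$
p^{(k+1)}=p^{(k)}+\tau M(b-Sp^{(k)}).\tag{18}
$$

**Theorem 4** *Let $d=3$ and $\tau,L>0$. Let $M$ be a fixed directional expression of length $\ell-1$ that equals $1$ for the scalar problem $S_1=S_2=S_3=0$ and is nonzero for $S_1=S_2=S_3=L$. Suppose that $\rho(I-\tau MS)\le1$ for all symmetric $3\times3$ matrices with $0\preceq S_i\preceq LI$. Then*

$$
\tau L\le75\ell^2.
$$

*Proof* Use (7) with $r=3$, $\eta=0$ and $\theta=L$. The matrix polynomial $\tau M(s)S(s)$ has degree at most $\ell$ and has rank at most one at $s=0$. As in Lemma 1, its characteristic polynomial is admissible. Let $\delta(s)$ be the smallest modulus of its eigenvalues. Lemma 2 gives $\delta(\varepsilon)\le75\ell^2\varepsilon$ for all small $\varepsilon>0$.

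At $s=0$ we have $P_i=e_i\mathbf 1^T$, so $P_i\Pi=0$ and $\mathbf 1^TP_i=\mathbf 1^T$. The two scalar assumptions therefore give $M(0)\Pi=\Pi$ and $\mathbf 1^TM(0)=c\mathbf 1^T$ with $c\ne0$. Hence $M(0)$ is nonsingular, and by (8)

$$
s\,(\tau M(s)S(s))^{-1}\to\frac{\Pi M(0)^{-1}}{\tau L}\qquad(s\to0).
$$

The matrix $\Pi M(0)^{-1}$ has the same eigenvalues as $M(0)^{-1}\Pi=\Pi$. Taking spectral radii gives $\delta(s)/s\to\tau L$, and the result follows. ∎

The explicit first-order Chebyshev method with $\ell$ stages is already stable for $\tau L\le2\ell^2/3$ [22]. Under the assumptions of Theorem 4, implicit solves can enlarge this step by at most a constant factor. With two directions, the Peaceman–Rachford scheme has no such restriction.

## 4 An example

We now show that the family (7) is contained exactly in a three-dimensional flow problem.

**Example 1** For $t\ge1$ put $y=3/(t^2+2)$ and $G=G(y)$ with $r=3$, and let

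$$
\Omega_t=\{x\in\mathbb R^3:\phi(x)>0\},\qquad\phi(x)=1-x^TGx.
$$

This is an oblate spheroid with axis $(1,1,1)^T$ and aspect ratio $t$. Consider the Stokes problem

$$
-\Delta u+\nabla p=f,\quad\operatorname{div}u=g\ \text{ in }\Omega_t,\qquad u=0\ \text{ on }\partial\Omega_t.
$$

Take any Galerkin discretization with positive inf-sup constant whose scalar velocity space $V\subset H_0^1(\Omega_t)$ contains $\phi$ and whose pressure space $W\subset L_0^2(\Omega_t)$ contains $x_1,x_2,x_3$. Use an $L^2$-orthonormal basis of $W$. This gives a system (1) with $d=3$.

**Theorem 5** *Let $a>1$. Suppose that a one-vector iteration of length $\ell$, whose functions and coefficients may depend on $a$ but not on $t$, converges in Example 1 for every $t\in[1,a]$. Then on $\Omega_a$ it satisfies*

$$
\rho(T)\ge1-\frac{300\,\ell^2}{a^2+2}.
$$

*Proof* We use the invariance of polynomial pressures on ellipsoids, which goes back to E. and F. Cosserat; see [23]. For $p\in W$, the function $S_ip$ is the $L^2$ projection of $-\partial_iv$ onto $W$, where $v\in V$ is the Galerkin solution of $-\Delta v=\partial_ip$.

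Let $p=c^TGx$ with $c\in\mathbb R^3$. Then $\partial_ip=(Gc)_i$. Since $-\Delta\phi=2\operatorname{tr}G=6$, we have $v=(Gc)_i\phi/6$ exactly, and

$$
S_ip=\tfrac13(Gc)_i(Gx)_i.
$$

So the linear pressures form a common invariant subspace, on which $S_i$ acts by $c\mapsto\frac13e_ie_i^TGc$. This is (7) with $\eta=0$, $\theta=1/3$ and $s=y$.

As $t$ ranges over $[1,a]$, $s$ ranges over $[\varepsilon,1]$ with $\varepsilon=3/(a^2+2)$. The restricted iteration converges for all these $s$, so its characteristic polynomial is admissible by Lemma 1. If $\ell^2\varepsilon>1/100$, the claim is trivial. Otherwise Lemma 2 gives an eigenvalue of $T$ on $\Omega_a$ within $75\ell^2\varepsilon$ of $1$. ∎

To compare this with what is attainable, take $V=\phi\,\mathbb P_{k-1}$ and $W=\mathbb P_k\cap L_0^2$, where $\mathbb P_k$ denotes the polynomials of degree at most $k$ and $k\ge1$. The Laplacian maps $V$ injectively into $\mathbb P_{k-1}$, and hence onto it. The discrete $S_i$ are therefore restrictions of the continuous ones.

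Let $\beta_0>0$ be the inf-sup constant of the ball. The substitution $u(x)=G^{-1/2}\hat u(G^{1/2}x)$ preserves the divergence and enlarges $|\nabla u|$ by at most the factor $t$. Together with $\|\operatorname{div}u\|_{L^2}\le\|\nabla u\|_{L^2}$, this gives

$$
(\beta_0/a)^2I\preceq S\preceq I\qquad(1\le t\le a).
$$

By (16), one Chebyshev iteration has factor at most $1/\cosh(2\ell\beta_0/a)$ on the whole family. For fixed $\ell$ and large $a$, the best one-vector iteration for this family thus needs order $a^2$ steps per digit, independently of $k$.

The same spectral bound holds for planar ellipses of aspect ratio at most $a$, with the constant of the disc in place of $\beta_0$. There Lemma 5 shows that scheme (3), with a single value of $\alpha$, needs only $O(a)$ steps per digit.

## 5 Conclusions

For symmetric velocity blocks we have determined, up to absolute constants, the best worst-case rate of stationary one-vector ADI iterations. Two directions admit square-root acceleration. With three or more, no choice of scalar shifts, equivariant diagonal shifts, sweeps or parameter cycles improves on restarted Chebyshev iteration of the same length by more than a constant factor in the rate. The obstruction already occurs for Stokes flow in a family of convex domains. A uniformly accelerated stationary scheme built from these directional operations must therefore carry more than one pressure-sized vector, or use cycles of length at least of order $\sqrt\kappa$.

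We have not determined the best constant in (14). We have also not treated arbitrary diagonal shifts that are not equivariant, or Stokes iterations tuned to a single connected domain.
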